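# FOUR MOMENTS SUFFICE AND TWO DO NOT: WHAT LEARNING NEEDS BEYOND THE LOSS LANDSCAPE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sharpness is computed from the training loss, which averages away the behavior of individual samples. A recent proposal supplements it with the local Rademacher complexity of the sample-wise losses. We ask how much sample-wise information must be added to the loss landscape before every learnable problem can be learned. We prove that a fixed number of empirical moments always suffices. If a problem with bounded loss can be learned from $m$ samples, then it can be learned, with additional excess risk $\epsilon$, from the mean and the fourth moments of the losses of $\widetilde O(m^4/\epsilon^8)$ samples. No convexity, uniform convergence or genericity is assumed, and the bound does not depend on the model size. We also construct a learnable problem on which every rule based on the means and covariances of the losses has excess risk at least $1/2$, however large the sample. This covers all combinations of sharpness, regularization, gradient covariance and local Gaussian complexity. Consequently, the moments of the Rademacher process supply what the landscape lacks at order exactly four.

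## 1 INTRODUCTION

Many accounts of generalization examine the training loss near the learned parameter. Sharpness-aware minimization (SAM) turns this view into an algorithm (Foret et al., 2021). Counterexamples are known for particular sharpness measures (Dinh et al., 2017; Wen et al., 2023), but they leave room for a better measure.

Anonymous (2026) raises an objection that applies to all such measures: an average can be flat while its terms vary. That work adds the local Rademacher complexity of the loss differences and derives a method that reweights individual samples. Its excess-risk bound assumes that the learned parameter already lies near a population-risk minimizer. It therefore does not decide whether the added information is enough to find a parameter that generalizes.

We study this question without fixing a bound or an algorithm. The landscape is the first empirical moment of the sample-wise losses, viewed as functions of the parameter. Gradient covariances and Gaussian complexities depend on the second moment, and Rademacher complexities also involve higher moments. We ask whether some finite order suffices for every learnable problem. Such an order need not exist a priori, because moments of bounded order do not determine the training set, and a learner may depend on its samples discontinuously. Our contributions are the following.

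- We prove that the first and fourth moments suffice, with polynomial overhead in the sample size (Theorem 3.3).
- We prove that the first two moments do not suffice, even with exact access and unlimited computation (Theorem 3.4).
- We deduce that four is the exact threshold for moments of the Rademacher process (Corollary 3.5).

### 1.1 RELATED WORK

**Sharpness and Generalization:** Flat empirical minimizers can overfit in neural networks (Wen et al., 2023) and in convex problems (Schliserman et al., 2025). Cheng et al. (2026) compare pairs of sharpness and complexity measures experimentally. These works concern specified measures, whereas we quantify over all functions of the moments.

**Learning Beyond Empirical Risk Minimization:** Shalev-Shwartz et al. (2010) show that learnability is equivalent to the existence of a stable approximate empirical risk minimizer. Their conversion runs a learner on a small subsample. We borrow this idea, but must produce the subsample without seeing any training point. Exact empirical risk minimizers can all fail in convex problems (Shalev-Shwartz et al., 2010; Burla & Livni, 2026), and full-batch methods need more queries than SGD (Amir et al., 2021). Those problems remain learnable from the landscape by regularization. Asilis et al. (2024) study which forms of regularization suffice in multiclass learning.

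**Methods of Moments:** Gribonval et al. (2021) learn from moments of specially designed features. Our moments are those of the given loss. The algebraic set in Section 4 comes from the tensor decomposition method of De Lathauwer et al. (2007); see also Johnston et al. (2023). These methods recover the components of a tensor under genericity and rank conditions. We assume neither, so recovery can be impossible.

## 2 NOTATION AND PRELIMINARIES

**Notations.** A problem consists of a parameter set $\mathcal W$, a sample space $\mathcal Z$ and a loss $\ell(w;z)\in[0,1]$. For a training set $S=\{z_i\}_{i=1}^s$ drawn i.i.d. from $\mathcal D$, the empirical and population risks are $L_S$ and $L_{\mathcal D}$. The worst-case excess risk of a randomized rule with output $\widehat w$ is
$$\sup_{\mathcal D}\Big(\mathbb E L_{\mathcal D}(\widehat w)-\inf_w L_{\mathcal D}(w)\Big).$$
Its infimum over all rules that use $m$ samples is $\varepsilon^\star(m)$. The problem is *learnable* if $\varepsilon^\star(m)\to0$. We write TV for total variation distance and $C$ for absolute constants.

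**Preliminaries.** We use the following information-theoretic bound.

**Theorem 2.1** (Steinke & Zakynthinou, 2020). *Let $\widetilde S$ consist of $s$ pairs of i.i.d. samples, and let a uniform $U\in\{0,1\}^s$ select one sample from each pair to form $S$. If $|\ell|\le1$, every rule satisfies*
$$\mathbb E[L_{\mathcal D}(\widehat w)-L_S(\widehat w)]\le2\sqrt{2I(\widehat w;U\mid\widetilde S)/s}.$$

We also use two classical facts about complex algebraic sets.

- **Macaulay's theorem** (Bruns & Herzog, 1998, Theorem 4.2.10). Let $h(j)$ be the dimension of the space of degree-$j$ forms restricted to an algebraic cone. If $h(2)\le\binom{p+1}2$, then $h(j)\le\binom{p+j-1}j$ for all $j\ge2$.
- **Bézout's inequality** (Heintz, 1983). If a quadratic polynomial $q$ does not vanish identically on an irreducible variety $K$, then the components of $K\cap\{q=0\}$ have dimension $\dim K-1$ and total degree at most $2\deg K$.

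## 3 EXCESS-RISK ANALYSIS VIA MOMENTS OF THE SAMPLE-WISE LOSSES

We first specify what a rule may observe.

**Definition 3.1** (Loss Moments). The $k$-th loss moment of $S$ is the function
$$M_S^k(w_1,\dots,w_k)=\frac1s\sum_{i=1}^s\prod_{j=1}^k\ell(w_j;z_i).$$

**Definition 3.2** (Order-$k$ Rule). An order-$k$ rule with budget $n\ge3$ chooses a size $s\in\{3,\dots,n\}$, possibly at random. It receives $M_S^1,\dots,M_S^k$ for a single training set of that size and outputs a parameter. It knows the problem and may randomize. We write $\varepsilon_k(n)$ for the infimum of the worst-case excess risks of these rules.

Order one includes every sharpness measure of $L_S$, every data-independent regularizer, Gibbs posteriors and full-batch SAM. Order two adds loss variances, gradient covariances and the Gaussian complexity of every subset of parameters. It also includes $\sum_i\|\nabla\ell(w;z_i)\|^2$, the quantity through which Anonymous (2026) bounds the local Rademacher complexity. Our main theorem shows that this hierarchy collapses.

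**Theorem 3.3.** *Suppose that $\mathcal W$ is finite or $\mathcal Z$ is countable. For all $m\ge1$ and $n\ge3$,*
$$\varepsilon_4(n)\le\varepsilon^\star(m)+C\,\frac{\sqrt m\,(\log n)^{1/4}}{n^{1/8}}.\tag{1}$$
*Only $M_S^1$ and $M_S^4$ are needed.*

The rule is constructed in Section 4 and analyzed in Appendix C. The cardinality assumption serves only to make it measurable. The next theorem shows that the hierarchy does not collapse at order two.

**Theorem 3.4.** *(i) For every $n\ge3$ and $\eta>0$, there is a problem with finite $\mathcal W$ such that*
$$\varepsilon^\star(m)\le C\sqrt{\frac{\log m}m}+\eta\quad\text{for all }m\ge2,\qquad\varepsilon_2(n)\ge\frac12-\eta.$$
*The lower bound holds already for distributions with $\min_wL_{\mathcal D}(w)\le\eta$.*

*(ii) There is a single learnable problem with $\varepsilon_2(n)\ge1/2$ for every $n\ge3$.*

The proof is given in Appendix D. The result carries over to smooth losses on a Euclidean parameter space. For $\theta\in\mathbb R^{\mathcal W}$, use the loss $\sum_w\mathrm{softmax}(\theta)_w\,\ell(w;z)$. Its moments are determined by those of $\ell$, and an output $\theta$ amounts to a randomized output in $\mathcal W$.

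We now restate both theorems for Rademacher complexity. Fix a reference parameter $w_0$ and put
$$g_w(z)=\ell(w;z)-\ell(w_0;z),\qquad\Xi_S(w)=\frac1s\sum_{i=1}^s\sigma_ig_w(z_i),$$
where the $\sigma_i$ are independent uniform signs. The local Rademacher complexity at $w_0$ is the expected supremum of $\Xi_S$ over a neighborhood of $w_0$. We also consider its five-parameter version with offsets $c\in\mathbb R^4$:
$$R_S(w_1,\dots,w_4;c)=\mathbb E_\sigma\max\{0,\ \Xi_S(w_1)-c_1,\ \dots,\ \Xi_S(w_4)-c_4\}.\tag{2}$$

**Corollary 3.5.** *Rules that receive $L_S$ and the joint moments of $\Xi_S$ up to order $k$ achieve (1) if $k\ge4$, and obey the lower bounds of Theorem 3.4 if $k\le3$. Rules that receive $L_S$ and the complexities (2) also achieve (1). If the signs in (2) are replaced by Gaussian multipliers, the lower bounds apply instead.*

The proof is given in Appendix E.

## 4 LEARNING FROM FOURTH MOMENTS

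We use the fourth moments to confine the samples to a set of small complexity, and then draw substitute samples from that set. Only $|\ell|\le1$ is used in this section and in Appendices A–C.

### 4.1 Complexity Bound for the Candidate Set

Identify a sample $z$ with its loss vector $\ell(\cdot;z)$.

**Definition 4.1** (Candidate Set). Let $\mathcal U(S)$ be the complex span of the tensors $z_i\otimes z_i$, and let
$$X(S)=\{y\in\mathbb C^{\mathcal W}:y\otimes y\in\mathcal U(S)\}.$$
The *weight* of an irreducible component $K$ of $X(S)$ is $\omega(K)=4^{\dim K}\deg K$.

As a kernel on $\mathcal W^2$, the function $M_S^4$ is positive semidefinite with range $\mathcal U(S)$. Hence it determines $X(S)$. The set $X(S)$ contains every training sample. It lies in their complex span, as one sees by evaluating one factor of $y\otimes y$ at a coordinate where $y\ne0$. Thus $X(S)$ is a cone defined by quadratic equations in a space of dimension at most $|S|$.

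Dimension counting bounds the logarithmic complexity of this set by roughly $|S|$, which is too large to imply generalization. The next lemma gains a square root.

**Lemma 4.2.** *There is $B=C\sqrt n\log n\ge1$ such that, whenever $|S|\le n$:*

*(a) the components of $X(S)$ have total weight at most $e^B$;*

*(b) every subset of $X(S)\cap[-1,1]^{\mathcal W}$ that is $1/n$-separated in the supremum norm has at most $e^B$ points.*

The proof is given in Appendix A.

### 4.2 Learning Procedure

Lemma 4.2 is not enough by itself, because a single component may encode the whole training set. We therefore select components in a stable way.

Fix a closed set $Z\subseteq[-1,1]^{\mathcal W}$ that contains all loss vectors, and assign to each of its points a sample within distance $1/n$. For finite $\mathcal W$, take a finite union of small closed cubes with one sample per cube. Otherwise take the closure of the set of loss vectors. For every irreducible cone $K$, fix a maximal $1/n$-separated subset $\mathcal N(K)$ of $K\cap Z$. These choices do not depend on the data.

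A distribution $Q$ on the components of $X(S)$ is *admissible* if there are distributions $\nu_K$ on $K\cap Z$, for $K$ in the support of $Q$, such that
$$\sum_KQ(K)\,\mathbb E_{y\sim\nu_K}[y]=L_S.\tag{3}$$
The admissible distributions form a compact convex set. It is nonempty because every training sample lies on a component. Let $Q_S$ be the unique admissible minimizer of
$$F(Q)=\sum_KQ(K)\log\frac{Q(K)}{\omega(K)}.$$

**Lemma 4.3.** *For any sequence $z_1,\dots,z_n$ with initial segments $S_s$,*
$$\sum_{s=\lceil n/2\rceil+1}^n\mathrm{TV}(Q_{S_{s-1}},Q_{S_s})^2\le13B.$$

The proof is given in Appendix B. Given any learner $A$ that uses $m$ samples, the procedure is as follows.

**Algorithm 1** Learning from $L_S$ and $M_S^4$

1. Choose $s$ uniformly in $\{\lceil n/2\rceil+1,\dots,n\}$ and receive $L_S$ and $M_S^4$.
2. Compute $Q_S$ and distributions $\nu_K$ satisfying (3).
3. Independently for $j=1,\dots,m$, draw $K_j\sim Q_S$, draw a point from $\nu_{K_j}$, and round it to a nearest point $y_j\in\mathcal N(K_j)$.
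4. Run $A$ on the samples assigned to $y_1,\dots,y_m$ and return its output.

## 5 CONCLUSION

The information that learning needs beyond the loss landscape is always contained in the fourth moments of the sample-wise losses, and is not always contained in their covariances. Both results are information-theoretic and assume exact moments. Algorithm 1 is not efficient, and the problems of Theorem 3.4 are very large constructions rather than standard networks. The lower bound does not cover methods that see many mini-batches. The threshold is exact for the Rademacher process, but we have not determined whether the raw third moment $M_S^3$ can replace the fourth.

## A PROOF OF LEMMA 4.2

Write $X=X(S)$ and work in the span of $S$. A quadratic form restricted to $X$ is a linear functional of $y\otimes y\in\mathcal U(S)$, so $h(2)\le n$. Put $p=\lceil\sqrt{2n}\rceil$. Let $H(j)$ be the dimension of the space of polynomials of degree at most $j$ restricted to $X$. Macaulay's theorem and $h(1)\le n$ give
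$$H(j)\le n+\binom{p+j}p\le n+(j+1)^p.\tag{4}$$
In particular, $\dim X\le p$.

**Part (a).** We need an interpolation fact of the type proved by Chardin & Philippon (1999), and include a short proof.

*Claim.* Consider a system of equations of degree at most two in $\mathbb C^r$. For each isolated solution $a$, some polynomial of degree at most $r$ equals $1$ at $a$ and $0$ at all other isolated solutions.

The case $r=0$ is trivial. Otherwise let $f:\mathbb C^r\to\mathbb C^r$ consist of $r$ generic linear combinations of the equations. It has only finitely many zeros outside the original solution set, so isolated solutions remain isolated zeros of $f$. Since $f$ is quadratic,
$$f(x)-f(y)=Df\Big(\frac{x+y}2\Big)(x-y).$$
Thus $\Delta(x,y)=\det Df((x+y)/2)$ has degree at most $r$, and it vanishes whenever $x\ne y$ and $f(x)=f(y)$. Take a small ball $\Omega$ around $a$. For a small regular value $\tau$ of $f$, put
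$$P_\tau(x)=\sum_{y\in\Omega,\ f(y)=\tau}\frac{\Delta(x,y)}{\det Df(y)}.$$
On $f^{-1}(\tau)$, this polynomial equals $1$ inside $\Omega$ and $0$ outside. Its coefficients are sums of local residues, so they converge as $\tau\to0$ by the continuity principle for residues (Griffiths & Harris, 1978, Chapter 5). The map $f$ is open near each isolated zero, so each isolated zero is a limit of points of $f^{-1}(\tau)$. The limit of $P_\tau$ therefore proves the claim.

Now fix $d\le\dim X$ and intersect $X$ with a generic affine subspace of codimension $d$. The $d$-dimensional components contribute $\sum_{\dim K=d}\deg K$ distinct points. None of them lies on a second component, so they are isolated in the intersection. By the claim, their number is at most $H(n)$. Hence
$$\sum_K\omega(K)\le(p+1)4^pH(n)\le e^{C\sqrt n\log n}.$$

**Part (b).** Let $y_1,\dots,y_k$ be separated, with $k\ge2$. These points lie in the real span of $S$, and a volume comparison gives $k\le(2n+1)^n$. By John's theorem, this span has a Euclidean norm satisfying $\|y\|_\infty\le|y|\le\sqrt n\|y\|_\infty$. With $j=\lceil4n^3\log k\rceil$, put
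$$P_a(y)=\Big(1-\frac{|y-y_a|^2}{4n}\Big)^j.$$
Then $P_a(y_a)=1$, and $0\le P_a(y_b)\le1/k$ for $b\ne a$. The matrix $(P_a(y_b))$ is strictly diagonally dominant, so these polynomials are linearly independent on $X$. Therefore $k\le H(2j)$. Since $j\le Cn^5$, equation (4) gives $\log k\le C\sqrt n\log n$. ∎

## B PROOF OF LEMMA 4.3

Put $S=S_{s-1}$ and $S'=S_s$. The space $\mathcal U(S)$ has codimension at most one in $\mathcal U(S')$. Hence
$$X(S)=X(S')\cap\{q=0\}$$
for a single quadratic form $q$, possibly zero. Map each component $K$ of $X(S)$ to a component $\phi(K)$ of $X(S')$ that contains it. For a component $K'$ of $X(S')$, there are two cases.

- If $q$ vanishes on $K'$, then $K'$ is a component of $X(S)$ and $\phi^{-1}(K')=\{K'\}$.
- Otherwise every member of $\phi^{-1}(K')$ is a component of $K'\cap\{q=0\}$. Bézout's inequality gives $\sum_{\phi(K)=K'}\omega(K)\le\omega(K')/2$.

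Let $\mu=Q_S\{K:\phi(K)\ne K\}$. The log-sum inequality on each fiber of $\phi$ yields
$$F(\phi_*Q_S)\le F(Q_S)-\mu\log2.$$

Choose a component $K_0$ of $X(S')$ that contains $z_s$. The distribution
$$\widetilde Q=\Big(1-\frac1s\Big)\phi_*Q_S+\frac1s\delta_{K_0}$$
is admissible for $S'$. Lemma 4.2(a) and $\omega\ge1$ give $-B\le F\le0$. By convexity, $F(\widetilde Q)\le F(\phi_*Q_S)+B/s$.

By Pinsker's inequality, $F$ is $1$-strongly convex in the $\ell_1$ norm. Since $Q_{S'}$ minimizes it over a convex set containing $\widetilde Q$, the distance $d=\mathrm{TV}(\widetilde Q,Q_{S'})$ satisfies $2d^2\le F(\widetilde Q)-F(Q_{S'})$. Combining these estimates gives
$$2d^2+\mu\log2\le F(Q_S)-F(Q_{S'})+\frac Bs.$$
Finally, $\mathrm{TV}(Q_S,Q_{S'})\le\mu+1/s+d$ and $\mu^2\le\mu$, so
$$\mathrm{TV}(Q_S,Q_{S'})^2\le5\Big(F(Q_S)-F(Q_{S'})+\frac Bs\Big)+\frac3{s^2}.$$
Over the stated range of $s$, the differences of $F$ telescope to at most $B$, and $\sum1/s\le1$. The total is at most $10B+3\le13B$. ∎

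## C PROOF OF THEOREM 3.3

We may assume $B\le n$, since (1) is trivial otherwise. Let $A$ have worst-case excess risk $\varepsilon_A$, and let $\widehat w$ be the output of Algorithm 1.

**Empirical risk.** Given $S$, the inputs of $A$ are i.i.d. By (3) and the two roundings, their population risk is uniformly within $2/n$ of $L_S$. Therefore
$$\mathbb EL_S(\widehat w)\le\mathbb E\inf_wL_S(w)+\varepsilon_A+\frac4n\le\inf_wL_{\mathcal D}(w)+\varepsilon_A+\frac4n.\tag{5}$$

**Generalization gap.** Fix $s$ and use the notation of Theorem 2.1. Put $\mathbf K=(K_1,\dots,K_m)$ and $\gamma_s=\mathbb E\,\mathrm{TV}(Q_{S_{s-1}},Q_{S_s})$. Given $\mathbf K$, the tuple $(y_1,\dots,y_m)$ takes at most $e^{mB}$ values by Lemma 4.2(b). Data processing and independence of the bits $U_i$ give
$$I(\widehat w;U\mid\widetilde S)\le mB+I(\mathbf K;U\mid\widetilde S)\le mB+\sum_{i=1}^sI(\mathbf K;U_i\mid U_{-i},\widetilde S).$$
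The $i$-th summand is the expected Jensen–Shannon divergence between the laws of $\mathbf K$ for the two values of $U_i$. This is at most their expected total variation distance. The two training sets share $s-1$ samples, and $Q_S$ does not depend on the order of the samples. Comparing each set with the shared part bounds the summand by $2m\gamma_s$. Theorem 2.1 now gives
$$\mathbb E[L_{\mathcal D}(\widehat w)-L_S(\widehat w)\mid s]\le2\sqrt{2mB/s+4m\gamma_s}.$$

By Lemma 4.3 and the Cauchy–Schwarz inequality, the average of $\gamma_s$ over $s$ is at most $C\sqrt{B/n}$. Jensen's inequality then bounds the expected gap by $C\sqrt m\,(B/n)^{1/4}$. Adding (5) and taking the infimum over $A$ proves (1).

**Measurability.** For countable $\mathcal Z$ there is nothing to check. For finite $\mathcal W$, the set $Z$ is semialgebraic. The components that occur have bounded degree, so they belong to a semialgebraic family. By definable choice, all selections in Section 4.2 can be made definable in the real exponential field, and hence Borel (van den Dries & Miller, 1996). ∎

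## D PROOF OF THEOREM 3.4

The first two moments do not change when the samples are mixed by a rotation that fixes the all-ones vector. We place distributions on the vertices of a graph so that such a rotation turns a typical training set at one vertex into a training set at a neighbor. The graph is locally a tree, which allows a learner with individual samples to succeed by taking medians.

Fix $n\ge3$, $0<\eta<1/100$ and an integer $N\ge n^2/\eta$. We prove (i) with $15\eta$ in place of $\eta$.

A *color* is a set $T\subseteq[N]$ with $3\le|T|\le n$, and $\Pi_T$ is the corresponding coordinate projection. All graphs are finite and have at most one edge of each color at each vertex. Paths do not backtrack. An oriented edge $e$ of color $T$ carries a rotation $O_e$ of $\mathbb R^N$ that fixes $1_T$ and the coordinates outside $T$. These rotations form a copy of $SO(|T|-1)$. The reversed edge carries the inverse rotation, and covers inherit colors and rotations.

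### D.1 Matching Labels in a Cover

**Lemma D.1.** *Suppose each vertex has a random label $(\pi,G)$, with $\pi$ uniform on a fixed finite set. At both ends of each edge, let a statistic $(a,y)$ of the label be given, where $a$ depends only on $\pi$ and $y$ is a bounded vector. Suppose that the two laws of $a$ coincide and that the two laws of $(a,y)$ are within $\gamma>0$ in total variation.*

*Then, for every $\delta>0$, there is a finite cover with constant fiber size and with labels taken from the supports of the corresponding laws, such that the two values of $a$ agree on every edge. Moreover, the two values of $y$ are within $\delta$ on at least a $1-2\gamma$ fraction of the edges above each original edge.*

*Proof.* Above each vertex, draw the same large number of independent labels conditionally on each value of $\pi$. For each edge, partition the range of $(a,y)$ into finitely many cells on which $a$ is constant and $y$ has diameter at most $\delta$. By the law of large numbers, some draw allows a $1-2\gamma$ fraction of the labels to be matched within cells, for every edge. The unmatched labels have the same counts of each value of $a$ at both ends. Match them accordingly. ∎

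### D.2 The Base Graph

In a graph of girth greater than $10t$, define $\psi_u(v)\in\mathbb R^N$ by
$$\psi_u(v)=\Big(1-\frac{d(u,v)}t\Big)1_{P(u,v)}\quad\text{if }d(u,v)\le t,$$
and $\psi_u(v)=0$ otherwise. Here $P(u,v)$ is the intersection of the colors on the geodesic, and $P(u,u)=[N]$.

**Lemma D.2.** *There are an integer $t$, a graph $\Gamma_0$ of girth greater than $10t$, and vectors $\varphi_u(v)\in\mathbb R^N$ such that:*

1. *for each color, at least a $1-\eta$ fraction of the vertices have an edge of that color;*
2. *$\|\varphi_u(v)-\psi_u(v)\|_2\le\eta$, and $\varphi_u(v)=0$ if $d(u,v)>t$;*
3. *$\Pi_T\varphi_u(v')=O_e\Pi_T\varphi_u(v)$ whenever both ends of an edge $e=(v,v')$ of color $T$ are within distance $t$ of $u$.*

*Proof.* Put $\eta'=\eta/(8N)$. Let $U$ be Haar distributed on $SO(N)$, conditioned on $\|U-I\|\le\eta'$. Translation is continuous in $L^1$, so there is $\epsilon>0$ such that the laws of $OU$ and $U$ are within $\eta/2$ in total variation for every rotation with $\|O-I\|\le\epsilon$.

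*Step 1: contraction along paths.* Let $t_0=n^2+1$. The free product of one copy of $\mathbb Z/2$ per color is residually finite. A Cayley graph of a suitable finite quotient therefore has every color at every vertex and girth greater than $t_0$. Draw its rotations independently from their Haar measures, conditioned on $\|O_e-I\|\le\epsilon$. We claim that almost surely every path $e_1,\dots,e_{t_0}$, with colors $T_1,\dots,T_{t_0}$, satisfies
$$\|O_{e_{t_0}}\Pi_{T_{t_0}}\cdots O_{e_1}\Pi_{T_1}\|<1.\tag{6}$$

Put $E_1=\mathbb R^{T_1}$ and $E_{j+1}=O_{e_{j+1}}(E_j\cap\mathbb R^{T_{j+1}})$. The norm in (6) can equal one only if $E_{t_0}\ne0$. Suppose that $E_j\ne0$ and $x\in T_j\setminus T_{j+1}$. We have $E_j=O_{e_j}E'$ for a subspace $E'\subseteq\mathbb R^{T_j}$ that is independent of $O_{e_j}$.

For nonzero $y\in E'$, the analytic function $O\mapsto(Oy)_x$ is not identically zero. Indeed, it is a nonzero constant if $y$ is parallel to $1_{T_j}$, and otherwise it is nonconstant because $|T_j|\ge3$. The group is connected, so the zero set is null. Thus $\dim E_{j+1}<\dim E_j$ almost surely.

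Consecutive colors differ, so $T_j\not\subseteq T_{j+1}$ at least once in every $n$ steps. This proves (6). Fix such rotations. There are finitely many paths, so all norms in (6) are at most $1-\kappa$ for some $\kappa\in(0,1)$.

*Step 2: keeping products near the identity.* Choose $t\ge4\sqrt Nt_0/(\kappa\eta)$. Use residual finiteness again to pass to a cover of girth greater than $10t$. Apply Lemma D.1 with trivial $\pi$, labels $U$, statistics $O_eU$ and $U$ at the two ends of $e$, and $\delta=\eta'/t$. Delete the edges that are not matched within $\delta$.

The resulting graph $\Gamma_0$ satisfies property 1 and inherits the contraction. Along a path from $u$ to $v$ of length at most $t$, the product $H_v$ of the rotations satisfies $\|H_vU_u-U_v\|\le\eta'$. Hence $\|H_v-I\|\le3\eta'$.

*Step 3: the vectors.* Fix $u$ and omit it from the notation. Put $\varphi(u)=1_{[N]}$. If $1\le d(u,v)\le t$ and $v$ is reached from $v^-$ by an edge $e$ of color $T$, put
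$$\varphi(v)=O_e\Pi_T\varphi(v^-)+(I-\Pi_T)H_v\psi(v).$$
Property 3 holds because the ball is a tree. The error $r(v)=\varphi(v)-H_v\psi(v)$ satisfies $r(u)=0$ and
$$r(v)=O_e\Pi_Tr(v^-)+\frac1t\Pi_TH_v1_{P(v)}+\Big(1-\frac{d(u,v^-)}t\Big)\Pi_T(H_v-I)1_{P(v^-)\setminus T}.$$
By the contraction, the middle terms along a path contribute at most $\sqrt Nt_0/(\kappa t)\le\eta/4$ in total. The sets $P(v^-)\setminus T$ along a path are disjoint, so the last terms contribute at most $3\eta'N=3\eta/8$. Finally, $\|H_v\psi(v)-\psi(v)\|_2\le3\eta/8$. These bounds sum to $\eta$. ∎

### D.3 A Tower of Covers

Property 3 fails on edges that leave a ball. We hide this mismatch among decoy columns, repeat the operation along a tower of covers, and average over the levels. The averaging is modelled on the construction of peak functions by Bishop (1959).

Let $J=\lceil1/\eta\rceil$. We construct covers $\Gamma_J\to\dots\to\Gamma_0$ with vertex sets $V_j$. On each of them, $\varphi_u(v)$ and $\psi_u(v)$ are pulled back from $\Gamma_0$ if $d(u,v)\le t$ and are zero otherwise. The properties in Lemma D.2 persist.

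Given $\Gamma_j$ and a large integer $R$, label $v\in V_j$ by a uniform $\pi\in[R]^{V_j}$ and a matrix $G$ with $N$ rows and columns
$$G[\cdot,(u,a)]=\begin{cases}\varphi_u(v)+\xi_{u,a},&a=\pi(u),\\3\xi_{u,a},&a\ne\pi(u),\end{cases}\qquad(u,a)\in V_j\times[R].$$
The vectors $\xi_{u,a}$ are independent and uniform in the Euclidean ball of radius $\eta$.

For an edge $e=(v,v')$ of color $T$, let $I_e$ be the set of vertices within distance $t$ of both ends. We compare the statistics
$$(\pi|_{I_e},\ O_e\Pi_TG)\ \text{ at }v,\qquad(\pi|_{I_e},\ \Pi_TG)\ \text{ at }v'.$$
Blocks with different $u$ are independent. For $u\in I_e$, the two blocks have the same law by property 3 and rotation invariance of $\xi$.

For $u\notin I_e$, both ends are at distance at least $t$ from $u$, so both values of $\varphi_u$ have norm at most $\eta$. The projected planted column then has a bounded density supported in the ball of radius $2\eta$ in $\mathbb R^T$. The projected decoy density is bounded below on that ball. Their ratio is therefore at most a constant $\Lambda$ independent of $R$. The likelihood ratio of the whole block against $R$ decoys is an average of $R$ independent such ratios, so its variance is at most $\Lambda/R$.

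Consequently the two statistics are within $|V_j|\sqrt{\Lambda/R}$ in total variation. Choose $R$ to make this at most $\eta/(2J)$. Next choose $\tau_j>0$ so that $n|V_j|R$ independent centered Gaussians of standard deviation $\tau_j$ all lie in $[-\eta,\eta]$ with probability at least $1-\eta/J$. Obtain $\Gamma_{j+1}$ from Lemma D.1 with $\delta_j=\eta\tau_j/J$ in the Frobenius norm.

Call an edge of $\Gamma_J$ *good* if its image in $\Gamma_{j+1}$ is matched within $\delta_j$ for every $j$. For each color, at least a $1-2\eta$ fraction of the vertices have a good edge of that color.

### D.4 The Learning Problem

Let $\mathcal W=V_J$. For $w\in V_J$, write $w_j$ for its image in $V_j$ and $(\pi_w^j,G_w^j)$ for the label of $w_{j+1}$. Associate with $w$ the level-$j$ column $c_j(w)=(w_j,\pi_w^j(w_j))$.

A sample is $z=(v,x,\zeta)$, where $v\in V_J$, $x\in[N]$, and $\zeta$ has one entry in $[-\eta,\eta]$ for each column of each level. Define the gain and the loss by
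$$b(w;z)=\frac1J\sum_{j=0}^{J-1}\big(G_v^j[x,c_j(w)]+\zeta[c_j(w)]\big),\qquad\ell=\frac{1+4\eta-b}{1+8\eta}.$$
Each summand lies in $[-4\eta,1+4\eta]$, so $\ell\in[0,1]$. We compare $b$ with the ideal gain
$$f(w;z)=\frac{k(w,v)}J\,\psi_{w_0}(v_0)_x,\qquad k(w,v)=\#\{1\le j\le J:d(w_j,v_j)\le t\}.$$

The distances $d(w_j,v_j)$ are nondecreasing in $j$. If $j<k(w,v)$, then $\pi(w_j)$ is preserved along the geodesic from $w_{j+1}$ to $v_{j+1}$. The $j$-th summand then reads a planted column and is within $3\eta$ of $\psi_{w_0}(v_0)_x$. If $j>k(w,v)$, it is within $4\eta$ of zero. At most one summand remains, so
$$|b-f|\le4\eta+1/J\le5\eta.\tag{7}$$

### D.5 Learning from Individual Samples

We show that some maximizer of $\sum_{i=1}^mf(\cdot;z_i)$ is a fixed function of five samples. This is a compression argument in the sense of Littlestone & Warmuth (1986).

Let $w$ be a maximizer, write $z_i=(v^i,x_i,\zeta_i)$, and put $I=\{i:f(w;z_i)>0\}$. If $I$ is empty, every parameter is a maximizer. Otherwise, for $i\in I$, put
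$$k_i=k(w,v^i),\qquad\mathcal B_i=\{u\in V_0:\psi_u(v_0^i)_{x_i}>0\}.$$
Each $\mathcal B_i$ is a subtree containing $w_0$. All of them lie in the ball of radius $2t$ around $w_0$, which is an isometrically embedded tree.

On this tree, the function $\Phi(u)=\sum_{i\in I}k_i\,d(u,v_0^i)$ is convex along paths. It increases away from the subtree spanned by the $v_0^i$. Within that subtree, it is affine between consecutive sample vertices and branch points. Hence it has a minimizer $c$ that is the median of three sample vertices, with repetitions allowed.

Each $\mathcal B_i$ meets the path from $c$ to $w_0$ in a terminal segment. Let $u$ be the first vertex of the shortest of these segments. Then $u$ belongs to every $\mathcal B_i$, and it is the point nearest to $c$ in one of them. Convexity gives $\Phi(u)\le\Phi(w_0)$.

Choose $i^*$ maximizing $k_i$, and let $w'\in V_J$ be the unique lift of $u$ within distance $t$ of $v^{i^*}$. For $j\le k_i$, the ball of radius $2t$ around $w_j$ contains $v_j^i$, $v_j^{i^*}$ and $w_j'$. It projects isometrically to $\Gamma_0$, so $d(w_j',v_j^i)=d(u,v_0^i)\le t$. Thus $k(w',v^i)\ge k_i$, and
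$$\sum_if(w';z_i)\ge\sum_{i\in I}\frac{k_i}J\Big(1-\frac{d(u,v_0^i)}t\Big)\ge\sum_if(w;z_i).$$

Three samples determine $c$, a fourth determines $u$, and a fifth determines $w'$. Use a fixed default parameter whenever this reconstruction is undefined. There are at most $m^5$ reconstructed parameters, each independent of all but five samples. By Hoeffding's inequality and a union bound, the empirically best one has expected population ideal gain within $C\sqrt{\log m/m}$ of the optimum. Equation (7) gives
$$\varepsilon^\star(m)\le C\sqrt{\log m/m}+10\eta.$$

### D.6 Failure of Order-Two Rules

Let $\mathcal D_v$ fix $v$, draw $x$ uniformly, and draw the entries of $\zeta$ independently. The level-$j$ entries are centered Gaussians of standard deviation $\tau_j$, clipped to $[-\eta,\eta]$.

Under $\mathcal D_v$, the parameter $v$ has ideal gain one and hence risk at most $9\eta$. A parameter with $w_0\ne v_0$ has expected ideal gain at most $n/N\le\eta$. By (7), its excess risk is at least $(1-11\eta)/(1+8\eta)\ge1-19\eta$.

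Draw $v$ uniformly and fix $3\le s\le n$. With probability at least $1-\eta$, the indices $x_i$ are distinct. They then form a color $T$ that is independent of $v$. With conditional probability at least $1-2\eta$, there is a good edge $e=(v,v')$ of this color.

Let $Y$ be the matrix whose rows, indexed by $T$, are the corresponding rows of all the matrices $G_v^j$ plus the sample noise. Each loss is a fixed affine function of a row of $Y$. Hence $M_S^1$ and $M_S^2$ depend only on $Y^\top1_T$ and $Y^\top Y$. Neither changes when $Y$ is replaced by $O_eY$.

Without clipping, $O_eY$ under $v$ and $Y$ under $v'$ are Gaussian with the same covariance. Their total variation distance is at most $\sum_j\delta_j/\tau_j=\eta$. Clipping adds at most $2\eta$. Since $v_0\ne v_0'$, the probabilities that a rule outputs a parameter above the correct base vertex in these two cases sum to at most $1+3\eta$.

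The good edges of color $T$ form a matching. Averaging over them gives
$$\Pr(\widehat w_0=v_0)\le3\eta+\frac{1+3\eta}2\le\frac12+5\eta.$$
This holds for every $s$, and so also for random $s$. The average excess risk is at least $(1/2-5\eta)(1-19\eta)\ge1/2-15\eta$. This proves (i).

For (ii), take the disjoint union over $n\ge3$ of these problems with $\eta=1/(100n)$. A parameter has loss one on samples from other parts. These constant losses reveal nothing, so using arbitrarily late parts gives $\varepsilon_2(n)\ge1/2$ for every $n$.

To see that the union is learnable, set $f=0$ across parts. A parameter in part $n$ then satisfies $|\ell-(1-f)|\le C/n$ on every sample. Fix $n_0$ and minimize $L_S$ over the five-sample reconstructions together with the finitely many parameters in parts $n\le n_0$. This list contains a parameter whose empirical risk is within $C/n_0$ of the infimum. As in Section D.5, the expected largest generalization gap on the list tends to zero, uniformly in $\mathcal D$. Thus $\limsup_m\varepsilon^\star(m)\le C/n_0$ for every $n_0$. ∎

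## E PROOF OF COROLLARY 3.5

The odd moments of $\Xi_S$ vanish, and its covariance is determined by $M_S^2$. With Gaussian multipliers, the covariance determines the entire law of the process. Both negative statements therefore follow from Theorem 3.4.

A uniform sign has fourth cumulant $-2$. The joint fourth cumulant of $\Xi_S(w_1),\dots,\Xi_S(w_4)$ is thus
$$-\frac2{s^4}\sum_{i=1}^s\prod_{j=1}^4g_{w_j}(z_i).$$
Hence $L_S$ and the moments of $\Xi_S$ up to order four determine the first and fourth moments of the loss $g$. This loss satisfies $|g|\le1$ and has the same excess risks as $\ell$, so Algorithm 1 applied to $g$ gives (1).

Finally, the right derivative of (2) with respect to $c$ in the direction $(1,1,1,1)$ is
$$\Pr_\sigma\big(\Xi_S(w_j)\le c_j\text{ for all }j\big)-1.$$
The complexities (2) therefore determine all four-point laws of $\Xi_S$, and in particular its moments up to order four. ∎
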